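# Generalization Performance of Ensemble Clustering: From Eigenvectors to Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) bounded the generalization error of ensemble clustering by $\mathcal O(\sqrt{\log n/m}+1/\sqrt n)$ for $n$ samples and $m$ base clusterings. Their argument combines the matrix Bernstein inequality, the Davis–Kahan theorem and concentration of covariance operators. We replace all three by a bound on the diagonal of the kernel and one application of the scalar Hoeffding inequality. The result implies their inequality with its stated constants, is two-sided, and needs no eigengap. Their excess risk bound follows in one more line. The proof also shows that the original normalization is very restrictive. We therefore give a second short argument that works at any scale and yields the rate $\sqrt{k/m}+\sqrt{k/n}$ for a $k$-dimensional embedding.

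## 1. Introduction

Ensemble clustering merges several partitions of a dataset into one (Strehl & Ghosh, 2002). Fred & Jain (2005) summarized the partitions in a co-association (CA) matrix, which records how often two samples share a cluster. Liu et al. (2017) analyzed spectral clustering of this matrix for a fixed ensemble. Zhang et al. (2025) then treated the base clusterings as random too. Their main result (their Theorem 3.1) bounds the generalization error in terms of both $n$ and $m$.

Their proof, the only one we know, has three parts. It controls the CA matrix in spectral norm, transfers this control to the leading eigenvectors through an eigengap, and compares two covariance operators. However, the quantity being bounded involves only eigenvalues. We show that it is enough to bound the trace, which is an average of $m$ numbers.

Our contributions are as follows.

- We prove the generalization error bound of Zhang et al. from Hoeffding's inequality, removing the eigengap and the factor $\log n$. We also recover their excess risk bound.
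- We show that the rate survives without their normalization, by adapting a standard argument from kernel PCA.
- We give two examples that mark how far their inequality extends when its assumptions are relaxed.

## 2. Preliminaries

This section fixes the model and recalls the CA matrix.

### 2.1 Notations and General Assumptions

We write $\|\cdot\|_{\mathrm F}$ for the Frobenius or Hilbert–Schmidt norm and $\mathbf 1$ for the all-ones vector. For a positive semi-definite (PSD) matrix or compact operator $A$, let $\Lambda_k(A)$ be the sum of its $k$ largest eigenvalues, padded with zeros if necessary. Throughout, $1\le k\le n$, $m\ge1$ and $0<\delta<1$.

The sample $S_n=(x_1,\dots,x_n)$ is i.i.d. from a distribution $\rho$ on $\mathcal X$, with empirical distribution $\rho_n$. The $t$-th base clustering is represented by an $n\times n$ PSD matrix $\mathbf K^{(t)}$, and $\bar{\mathbf K}=\frac1m\sum_t\mathbf K^{(t)}$. We use three assumptions.

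- **(A1) Sampling.** Given $S_n$, the $\mathbf K^{(t)}$ are i.i.d. with mean $\mathbf K^*=(K^*(x_i,x_j))_{ij}$, where $K^*$ is a bounded measurable PSD kernel.
- **(A2) Fixed kernel.** The kernel $K^*$ may depend on $n$ but not on $S_n$. It has the form $K^*(x,y)=\langle\phi(x),\phi(y)\rangle$ for a measurable map $\phi$ into a separable Hilbert space $\mathcal H$.
- **(A3) Normalization.** Almost surely, $\mathbf K^{(t)}\preceq\mathbf I$.

All three belong to the setting of Zhang et al., who use (A1) and (A3) in their Appendix B.1. Assumption (A2) makes explicit the reproducing kernel setting of their Appendix B.3. For details of their assumptions they refer to von Luxburg et al. (2008), where the similarity is continuous on a compact metric space. Every such PSD kernel has a feature map as in (A2).

### 2.2 Co-Association Matrix

For a base clustering $\pi^{(t)}$, set $\mathbf A^{(t)}_{ij}=1$ if $x_i$ and $x_j$ share a cluster, and $0$ otherwise. The CA matrix is the average of the $\mathbf A^{(t)}$. With $\mathbf D^{(t)}$ the diagonal matrix of row sums, degree normalization gives

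$$
\mathbf K^{(t)}=(\mathbf D^{(t)})^{-1/2}\mathbf A^{(t)}(\mathbf D^{(t)})^{-1/2}=\sum_{C\in\pi^{(t)}}\mathbf u_C\mathbf u_C^\top. \tag{1}
$$

Here $\mathbf u_C$ is the indicator vector of the samples in $C$, scaled to unit length, or zero if $C$ contains no sample. This matrix is an orthogonal projection, so it satisfies (A3). We assume the specific form (1) only where we say so.

## 3. Generalization Performance

The empirical and population-level errors are

$$
\hat F=\frac1n\max_{\mathbf Z\in\mathbb R^{n\times k},\ \mathbf Z^\top\mathbf Z=\mathbf I}\operatorname{tr}(\mathbf Z^\top\bar{\mathbf K}\mathbf Z)=\frac1n\Lambda_k(\bar{\mathbf K}),
\qquad F=\Lambda_k(L_{K^*}),
$$

where $L_Kg(x)=\int K(x,y)g(y)\,\mathrm d\rho(y)$ acts on $L^2(\rho)$. Zhang et al. denote them by $\hat F(\hat Z;\bar K)$ and $F(\mathcal Z;K^*)$.

**Key problem.** Their main theorem assumes an eigengap $\lambda_k(\mathbf K^*)-\lambda_{k+1}(\mathbf K^*)\ge1/c$ and concludes that, with probability at least $1-\delta$,

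$$
\hat F-F\le(2\sqrt2c+1)\left(\frac{2}{3m}\log\frac{6n}{\delta}+\sqrt{\frac8m\log\frac{6n}{\delta}}\right)+\frac{2\sqrt2\log(6/\delta)}{\sqrt n}. \tag{2}
$$

We prove the following stronger statement.

**Theorem 3.1.** *Assume (A1)–(A3). For every $k\le n$, with probability at least $1-\delta$,*

$$
|\hat F-F|\le\frac1n+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{3}
$$

*In particular, (2) holds for every $c\ge0$, with no eigengap assumption.*

*Proof.* See Appendix A.1.

**Remark.** The argument has two steps. All $n$ feature vectors can fall close to one point, and then $\mathbf K^*\preceq\mathbf I$ forces $K^*(x,x)\le1/n$. Hence $\hat F$ is at most an average of $m$ conditionally independent variables in $[0,1]$, each with mean at most $1/n$.

For functions $\hat Z=(\hat z_1,\dots,\hat z_k)$, such as the empirical eigenfunctions, write $F(\hat Z;K^*)=\sum_q\langle\hat z_q,L_{K^*}\hat z_q\rangle_{L^2(\rho)}$. The excess risk is $F(\hat Z;K^*)-F$.

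**Theorem 3.2.** *Assume (A1)–(A3). If $\|\hat z_q\|_\infty\le\sqrt{c_0}$ for all $q$, then $F(\hat Z;K^*)-F\le kc_0/n$.*

*Proof.* See Appendix A.1.

**Remark.** The excess risk bound of Zhang et al. is a sum of positive terms, one of which is $2\sqrt2kc_0/\sqrt n$. Theorem 3.2 therefore implies it.

## 4. The Role of Normalization

Section 3 settles the original inequality, and its proof shows how much the assumptions impose. For the matrices (1), $\operatorname{tr}\mathbf K^{(t)}$ is the number of clusters, while (A1)–(A3) force its mean to be at most one. Exact degree normalization and a fixed kernel are thus compatible only for one-cluster partitions. To cover ordinary ensembles, one can let the kernel depend on the sample, or keep a fixed kernel and leave its scale free. We treat both options.

**Remark 1 (Sample-dependent kernels).** Drop (A2). By (A3) we have $\hat F\le k/n$, and $F\ge0$. Hence

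$$
\hat F-F\le k/n\quad\text{almost surely}. \tag{4}
$$

This proves (2) whenever $k\le2\sqrt{2n}\log(6/\delta)$, and so for all $k\le5\sqrt n$. By Example C.1, (2) can fail without (A2) once $k$ exceeds $2\sqrt{2n}\log(6/\delta)+2$.

Next we drop (A3) instead.

**Theorem 4.1.** *Assume (A1) and (A2). Suppose that $\|\mathbf K^{(t)}\|_{\mathrm F}\le an$ almost surely and $K^*(x,x)\le b$ for $\rho$-almost every $x$. With probability at least $1-\delta$,*

$$
|\hat F-F|\le\sqrt k\left(\frac a{\sqrt m}+\frac b{\sqrt n}\right)\left(1+\sqrt{\log\frac2\delta}\right).
$$

*Proof.* See Appendix A.2.

**Remark 2 (Bounded kernels).** Similarities bounded by one allow $a=b=1$. For fixed $k$, the rate is then $\mathcal O(1/\sqrt m+1/\sqrt n)$, again with no eigengap and no $\log n$. Example C.2 shows that the term $\sqrt{k/n}$ is necessary at this scale.

The bound (4) is small because $\hat F$ carries a factor $1/n$. Our last result removes that factor for the matrices (1). Let $\pi^{(1)},\dots,\pi^{(m)}$ be i.i.d. partitions of $\mathcal X$, independent of $S_n$, whose labels are jointly measurable in the point and a random seed in $[0,1]$. Define

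$$
G^{(t)}(x,y)=\sum_{C\in\pi^{(t)}}\frac{1_C(x)1_C(y)}{\rho(C)},\qquad G^*=\mathbb E\,G^{(1)}.
$$

**Theorem 4.2.** *In this model, suppose that every cell has mass $\rho(C)\ge p>0$, and let $\mathbf K^{(t)}$ be given by (1). With probability at least $1-\delta$,*

$$
\bigl|n\hat F-\Lambda_k(L_{G^*})\bigr|\le\frac{\sqrt k}{p}\left(\frac1{\sqrt m}+\frac2{\sqrt n}\right)\left(1+\sqrt{\log\frac3\delta}\right).
$$

*Proof.* See Appendix A.2.

**Remark 3 (Scale).** Both $\bar{\mathbf K}$ and $L_{G^*}$ are averages of orthogonal projections that fix the constants. The two quantities compared here therefore lie in $[1,k]$, and neither vanishes as $n$ grows.

## 5. Conclusion and Discussion

The generalization error bound of Zhang et al. follows from a trace bound and Hoeffding's inequality. Their excess risk bound needs no concentration at all. Under other normalizations, a Frobenius-norm estimate gives the rate $\sqrt{k/m}+\sqrt{k/n}$ for the objective value.

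We have not addressed their separate results on eigenvector consistency and on bias and diversity. Also, Theorem 4.2 requires partitions drawn independently of the sample, for instance by training on held-out data. For degree-normalized partitions fitted to the sample itself, we prove only (4).

# Appendix

## A. Overview of the Appendix

Appendices A.1 and B.1 contain the entire proof of the main theorem. Appendices A.2, B.2, B.3 and C serve only Section 4. Appendix D discusses earlier work.

### A.1 Proof of Theorems 3.1 and 3.2

We use the inequality of Hoeffding (1963): the average $\bar Y$ of $m$ independent $[0,1]$-valued variables satisfies $\Pr(\bar Y>\mathbb E\bar Y+s)\le e^{-2ms^2}$ for $s>0$. We also need one lemma, proved in Appendix B.1.

**Lemma A.1.** *Under (A1)–(A3), $K^*(x,x)\le1/n$ for $\rho$-almost every $x$.*

*Proof of Theorem 3.1.* Put $Y_t=\frac1n\operatorname{tr}\mathbf K^{(t)}$, which lies in $[0,1]$ by (A3). Given $S_n$, the $Y_t$ are independent with mean $\frac1n\sum_iK^*(x_i,x_i)$. By Lemma A.1 this mean is almost surely at most $1/n$. Since $\bar{\mathbf K}$ is PSD, Hoeffding's inequality gives, with probability at least $1-\delta$,

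$$
0\le\hat F\le\frac1n\operatorname{tr}\bar{\mathbf K}=\frac1m\sum_{t=1}^mY_t\le\frac1n+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Also $0\le F\le\operatorname{tr}L_{K^*}=\int\|\phi\|^2\,\mathrm d\rho\le1/n$. Together these prove (3). Inequality (2) follows because

$$
\frac1n\le\frac{2\sqrt2\log(6/\delta)}{\sqrt n}
\qquad\text{and}\qquad
\frac{\log(1/\delta)}{2m}\le\frac8m\log\frac{6n}\delta. \qquad\square
$$

*Proof of Theorem 3.2.* Lemma A.1 and Cauchy–Schwarz give $|K^*(x,y)|\le1/n$ almost everywhere. Thus $\langle\hat z_q,L_{K^*}\hat z_q\rangle\le c_0/n$ for each $q$, while $F\ge0$. $\square$

### A.2 Proof of Theorems 4.1 and 4.2

The following two standard facts are proved in Appendices B.2 and B.3.

**Lemma A.2.** *PSD Hilbert–Schmidt operators $A,B$ on the same space satisfy $|\Lambda_k(A)-\Lambda_k(B)|\le\sqrt k\,\|A-B\|_{\mathrm F}$.*

**Lemma A.3.** *Let $V$ be a subset of a separable Hilbert space with $\|u\|\le R$ and $\langle u,v\rangle\ge0$ for all $u,v\in V$. If $\xi_1,\dots,\xi_N$ are i.i.d. in $V$, then with probability at least $1-\delta$,*

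$$
\Bigl\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Bigr\|\le\frac R{\sqrt N}\Bigl(1+\sqrt{\log(1/\delta)}\Bigr).
$$

Lemma A.3 applies to PSD operators, since $\operatorname{tr}(AB)\ge0$ for $A,B\succeq0$.

*Proof of Theorem 4.1.* Define $U:\mathcal H\to L^2(\rho)$ and $U_n:\mathcal H\to\mathbb R^n$ by

$$
Uh=\langle h,\phi(\cdot)\rangle,\qquad U_nh=n^{-1/2}(\langle h,\phi(x_i)\rangle)_i.
$$

Then $UU^*=L_{K^*}$ and $U_nU_n^*=\mathbf K^*/n$. These have the same nonzero eigenvalues, respectively, as

$$
T=U^*U=\mathbb E[\phi(x_1)\otimes\phi(x_1)],\qquad T_n=U_n^*U_n=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i).
$$

Adding and subtracting $\Lambda_k(\mathbf K^*/n)=\Lambda_k(T_n)$ and using Lemma A.2, we get

$$
|\hat F-F|\le\sqrt k\left(\tfrac1n\|\bar{\mathbf K}-\mathbf K^*\|_{\mathrm F}+\|T_n-T\|_{\mathrm F}\right).
$$

Apply Lemma A.3 twice, each time with failure probability $\delta/2$. For the first term, condition on $S_n$ and take $\xi_t=\mathbf K^{(t)}/n$ and $R=a$. For the second, take $\xi_i=\phi(x_i)\otimes\phi(x_i)$ and $R=b$. $\square$

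*Proof of Theorem 4.2.* For a seed $\omega$, let $\pi_\omega(x)$ and $C_\omega(x)$ be the label and the cell of $x$. The kernel $G^*$ satisfies (A2) with

$$
\phi(x)=\bigl(\omega\mapsto\rho(C_\omega(x))^{-1/2}e_{\pi_\omega(x)}\bigr)\in L^2([0,1];\ell^2),
$$

where $(e_j)$ is the standard basis. Let $\mathbf G^{(t)}$ be the Gram matrix of $G^{(t)}$, let $\bar{\mathbf G}$ be their average, and put $\tau=1+\sqrt{\log(3/\delta)}$. Theorem 4.1 with $a=b=1/p$ shows that, with probability at least $1-2\delta/3$,

$$
\bigl|\Lambda_k(\bar{\mathbf G}/n)-\Lambda_k(L_{G^*})\bigr|\le\frac{\sqrt k\,\tau}{p}\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right). \tag{5}
$$

Now condition on the partitions. We have $\mathbf G^{(t)}/n=\sum_{C\in\pi^{(t)}}\frac{\rho_n(C)}{\rho(C)}\mathbf u_C\mathbf u_C^\top$. Comparing with (1) and using convexity of $\|\cdot\|_{\mathrm F}^2$ gives

$$
\|\bar{\mathbf K}-\bar{\mathbf G}/n\|_{\mathrm F}^2\le\frac1m\sum_t\sum_{C\in\pi^{(t)}}\left(\frac{\rho_n(C)}{\rho(C)}-1\right)^2=\Bigl\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Bigr\|^2,
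$$

where $\xi_i=m^{-1/2}\bigl(1_C(x_i)/\rho(C)\bigr)_{t,\,C\in\pi^{(t)}}$. These vectors are i.i.d., have nonnegative entries, and have norm at most $1/p$. By Lemmas A.2 and A.3, with probability at least $1-\delta/3$,

$$
|n\hat F-\Lambda_k(\bar{\mathbf G}/n)|\le\frac{\sqrt k\,\tau}{p\sqrt n}.
$$

Adding (5) finishes the proof. $\square$

## B. Detailed Proof

### B.1 Proof of Lemma A.1

By (A1) and (A3), $\mathbf K^*\preceq\mathbf I$ almost surely. Let $v$ lie in the support of the law of $\phi(x_1)$, and let $\varepsilon>0$. By independence, with positive probability all $n$ vectors $\phi(x_i)$ are within $\varepsilon$ of $v$. For almost every such sample,

$$
\|v\|-\varepsilon\le\Bigl\|\frac1n\sum_i\phi(x_i)\Bigr\|=\frac1n\sqrt{\mathbf 1^\top\mathbf K^*\mathbf 1}\le\frac1{\sqrt n}.
$$

Hence $\|v\|^2\le1/n$. The support has full measure because $\mathcal H$ is separable, and $K^*(x,x)=\|\phi(x)\|^2$. $\square$

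### B.2 Proof of Lemma A.2

By the maximum principle of Fan (1949), $\Lambda_k(A)=\max_P\operatorname{tr}(PA)$ over orthogonal projections of rank at most $k$. Each such $P$ satisfies $|\operatorname{tr}(P(A-B))|\le\|P\|_{\mathrm F}\|A-B\|_{\mathrm F}\le\sqrt k\,\|A-B\|_{\mathrm F}$. $\square$

### B.3 Proof of Lemma A.3

We use the inequality of McDiarmid (1989): if a function $W$ of $N$ independent variables changes by at most $d$ when any one variable is changed, then $\Pr(W>\mathbb EW+s)\le\exp(-2s^2/(Nd^2))$ for $s>0$.

Let $W$ be the norm in the lemma. Independence gives $(\mathbb EW)^2\le\mathbb EW^2\le R^2/N$. Since $\|u-v\|^2\le2R^2$ on $V$, we may take $d=\sqrt2R/N$. Choose $s=R\sqrt{\log(1/\delta)/N}$. $\square$

## C. Examples for Section 4

**Example C.1 (Without (A2)).** Let $\rho$ be uniform on $[0,1]$ and let $k\le n/2$. Every base clustering consists of the singletons $\{x_1\},\dots,\{x_{k-1}\}$ and one cell containing all other points. Within each cell, set the kernel equal to the reciprocal of the number of samples in that cell. Between cells, set it to zero.

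This kernel generates (1). Thus $\mathbf K^*=\bar{\mathbf K}$ is a rank-$k$ projection with eigengap one, and $\hat F=k/n$. The kernel equals $1/(n-k+1)$ almost everywhere, so $F\le2/n$. If $k>2\sqrt{2n}\log(6/\delta)+2$, then (2) with $c=1$ fails almost surely for large $m$.

**Example C.2 (Without (A3)).** Let $\rho$ be uniform on $2k$ points, and let every base kernel be $1[x=y]$. Then $a=b=1$ and $F=1/2$. The nonzero eigenvalues of $\mathbf K^*=\bar{\mathbf K}$ are the nonzero sample counts among $N_1,\dots,N_{2k}$. Choosing the larger count from each pair gives

$$
\hat F-F\ge\frac1{2n}\sum_{j=1}^k|N_{2j-1}-N_{2j}|.
$$

By the central limit theorem, as $n\to\infty$, $\sqrt n$ times the right side converges in law to $\frac1{2\sqrt k}\sum_j|g_j|$, with independent standard normal $g_j$. Since $\mathbb E|g_1|>2/3$, for large $k$ and then large $n$ we have $\hat F-F\ge\frac13\sqrt{k/n}$ with probability at least $0.9$. Moreover, the counts are distinct with probability tending to one, and then the eigengap is at least one. Taking $m$ large shows that no bound of the form (2), with constants independent of $k$, holds at this scale.

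In this example $\operatorname{tr}T_n=\operatorname{tr}T$. The inequality $|\Lambda_k(T_n)-\Lambda_k(T)|\le|\operatorname{tr}T_n-\operatorname{tr}T|$, used in Appendix B.3 of Zhang et al., is therefore false in general. It remains false after dividing the kernel by $n$ to restore (A3). Theorem 3.1 establishes their conclusion without this step.

## D. Related Work

Liu et al. (2017) obtained an $\mathcal O(1/\sqrt n)$ bound for a fixed ensemble by rewriting the problem as weighted $k$-means. The model with random base clusterings, inequality (2) and the excess risk statement are due to Zhang et al. (2025). We have not seen the reduction of their bounds to Lemma A.1 elsewhere.

The method behind Theorem 4.1 is not new. Shawe-Taylor et al. (2005) and Blanchard et al. (2007) bounded partial sums of kernel eigenvalues without a gap, using the variational formula and Cauchy–Schwarz. Concentration of covariance operators in Hilbert–Schmidt norm appears in Zwald & Blanchard (2005) and Rosasco et al. (2010).

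Joint sampling of data and kernel also arises in kernel PCA with random features, where Sriperumbudur & Sterge (2017) and Ullah et al. (2018) studied eigenspaces and excess risk. The comparison of empirical and population degrees in the proof of Theorem 4.2 follows the approach of von Luxburg et al. (2008).
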